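# How Much Can Soft Embeddings Learn? A Log-Log Law for Training an Adapter through a Frozen Deep Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

A retriever can be adapted to a new corpus by freezing its encoder and training one $d\times d$ matrix in front of it. We determine how many query–document associations this matrix can hold, and how many training can put into it, when the encoder is an infinitely wide random network of depth $L$. Adapters that store $\Theta(L)$ bits per parameter exist, and we find the leading constant. However, if documents are scored against the last layer, the best algorithm making $d^k\le e^d$ forward and backward passes stores only $\frac12\log_2k$ bits per parameter to leading order, however deep the encoder is. Polynomially many passes therefore store $O(1)$ bits per parameter, and the cost of further bits is doubly exponential. The upper bound is unconditional and covers every adaptive algorithm, with exact arithmetic, unlimited computation and unbounded adapter norm. Finally, we show that the readout causes this obstruction. If documents are scored against all layers, then $L$ gradient steps store $\Omega(L)$ bits per parameter, which is optimal up to a constant factor.

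## 1 Introduction

Parameter-efficient fine-tuning adapts a frozen network by training a small module. Fofonjka et al. (2025) take this module to be one square matrix acting on the input embeddings, and call its outputs *soft embeddings*. On a two-class task, they report that this matrix alone raises the accuracy of inner-product retrieval from 12.36% to 96.79%. They also propose hosting the frozen blocks remotely, so that federated clients train by sending vectors through them. Their analysis concerns stationary points, and leaves open how large a corpus the matrix can absorb.

Existing evidence points in two directions. Deep networks with hand-built weights can extract a number of bits from each parameter that grows with depth (Bartlett et al. 2019; Vardi, Yehudai, and Shamir 2022). This suggests that frozen depth should multiply the capacity of an input adapter. Yet trained models and adapters are repeatedly measured to hold only a few bits per parameter (Allen-Zhu and Li 2024; Morris et al. 2025; Tan, Du, and Feng 2026).

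**Motivation.** An expressivity theorem ignores how the adapter is found, and the analysis of one optimizer cannot exclude a better one. We therefore study capacity as a function of the training budget, optimized over all algorithms:

> *How many bits per parameter can be trained into an adapter through a frozen deep encoder, and can training make use of the encoder's depth?*

**Contributions.** We answer this question for wide random encoders.

- We show that the *expressive capacity* is $\frac L2\log_2\chi$ bits per parameter to leading order, where $\chi>1$ depends on the activation (Theorem 5.4).
- Our main result is a *log-log law*. With last-layer scores and $d^k$ passes, the *trainable capacity* is $\frac12\log_2k$ bits per parameter to leading order (Theorem 5.5).
- We develop a method for bounding arbitrary adaptive algorithms on a smooth Gaussian landscape. It rests on a geometric fact: $d^k$ linear measurements are informative only on a set whose volume is that of a ball of about $\sqrt k$ correlation lengths.
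- We show that an *all-layer readout* makes depth usable. One gradient step per layer, from shallow to deep, stores $\Omega(L)$ bits per parameter (Theorem 5.6).

## 2 Related Work

### 2.1 Capacity of Fine-Tuning

Wang et al. (2023) prove expressivity results and limitations for prompt tuning. Zhong and Andreas (2024) train only the embedding and unembedding layers of random transformers. Without an encoder, our task is a linear associative memory, for which Giorlandino, Goldt, and Maillard (2026) derive the threshold $N\ln N=d^2/2$ by methods of statistical physics. We know of no earlier result giving the capacity of an adapter as a function of the number of passes.

### 2.2 Deep Random Networks

We use the infinite-width kernels of Rahimi and Recht (2007) and Daniely, Frostig, and Singer (2016), in the branching-process form of Liang and Tran-Bach (2022). Our encoders lie in the chaotic phase of Poole et al. (2016), which Schoenholz et al. (2017) link to poor trainability. Agarwal, Awasthi, and Kale (2021) prove statistical-query hardness for *learning* deep random networks. Our task is to *steer* one, which might have been much easier.

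### 2.3 Optimization of Random Landscapes

For spin glasses, hardness is known against stable classes such as low-degree and Lipschitz algorithms (Gamarnik, Jagannath, and Wein 2020; Huang and Sellke 2022). Closest to our work, Addario-Berry and Maillard (2020) determine the threshold for query algorithms in the continuous random energy model. Their landscape is a tree with independent increments. Ours is smooth, so exact observations can be extrapolated, and the reach of this extrapolation produces the log-log law. Our all-layer algorithm follows the coarse-to-fine principle of their work and of Subag (2021), and resembles deep supervision (Lee et al. 2015).

## 3 Methodology

We describe the encoder in Sec. 3.1, the retrieval task in Sec. 3.2, and the admissible algorithms in Sec. 3.3.

### 3.1 Adapter and Frozen Encoder

A query $x\in\mathbb R^d$ has soft embedding $Ax$, where $A\in\mathbb R^{d\times d}$ is trainable. The encoder applies random Fourier features and then $L$ layers with Gaussian weights and a centered, normalized activation $\sigma$. At infinite width, layer $\ell$ is a map $\phi_\ell$ into the unit sphere of a Hilbert space, with

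$$\langle\phi_\ell(u),\phi_\ell(u')\rangle=\kappa^{\circ\ell}\big(e^{-\|u-u'\|^2/2}\big).\tag{1}$$

Here $\kappa(t)=\mathbb E[\sigma(\zeta)\sigma(\zeta')]$ for standard Gaussians with correlation $t$, and $\kappa^{\circ\ell}$ is its $\ell$-fold composition. We take Eq. (1) as the definition of the encoder. The *last-layer readout* is $\phi=\phi_L$. The *all-layer readout* is the concatenation $\phi=L^{-1/2}(\phi_1,\dots,\phi_L)$.

### 3.2 Retrieval

There are $N$ queries $x_i$ and $N$ documents, and query $i$ should retrieve document $i$. Documents have independent standard Gaussian embeddings $g_j$ and scores $f_j(u)=\langle g_j,\phi(u)\rangle$. Formally, the $g_j$ are isonormal processes, so the $f_j$ are independent centered Gaussian fields with covariance $\langle\phi(u),\phi(u')\rangle$.

The top score at a fixed input is about $b=\sqrt{2\ln N}$, and we measure margins in this unit. The *accuracy* and the *load* are

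$$\operatorname{acc}_\gamma(A)=\frac1N\#\Big\{i:f_i(Ax_i)\ge\max_{j\ne i}f_j(Ax_i)+\gamma b\Big\},\qquad\beta=\frac{N\log_2N}{d^2}.$$

A matching of queries to documents contains $(1-o(1))N\log_2N$ bits, so $\beta$ counts bits per trainable parameter.

### 3.3 Training Algorithms

A *pass* chooses $u\in\mathbb R^d$ and returns $f_j(u)$ and $\nabla f_j(u)$ for all $j$. More generally, a *probe* chooses any vector $\psi$ in feature space and returns $\langle g_j,\psi\rangle$ for all $j$. A pass amounts to $d+1$ probes.

An algorithm knows the queries and the encoder, makes passes or probes adaptively, and outputs an adapter. It may be randomized and computationally unbounded. This includes stochastic gradient methods, zeroth-order search, and federated protocols with any clipping, noise or aggregation rule. Passes are counted over all clients.

## 4 Remarks on Scope and Future Directions

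Our theorems concern a random, translation-invariant encoder with one input vector per query. They do not cover pretrained transformers or attention across tokens. The document embeddings are fixed, which isolates what the adapter stores.

Large width is necessary for an unconditional bound of this kind. With $D$-dimensional embeddings, $D$ probes reveal every document, and only computation remains as an obstacle. We work at infinite width and leave quantitative finite-width bounds open.

## 5 Capacity Analysis

Sec. 5.1 records the kernel relations, Sec. 5.2 the assumptions, and Sec. 5.3 the results. The proofs are in Appendices B and C.

### 5.1 Kernel Relations

We have $\kappa(t)=\sum_la_lt^l$, where the $a_l$ are the squared Hermite coefficients of $\sigma$ and sum to one. Let $\chi=\kappa'(1)$. Then $\kappa^{\circ\ell}$ is the generating function of the size $Z_\ell$ of generation $\ell$ in a branching process with offspring law $(a_l)$. With $W_\ell=Z_\ell/\chi^\ell$,

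$$\langle\phi_\ell(u),\phi_\ell(u')\rangle=K_\ell\big(\chi^{\ell/2}\|u-u'\|\big),\qquad K_\ell(r)=\mathbb E\,e^{-W_\ell r^2/2}.\tag{2}$$

Thus layer $\ell$ has correlation length $\chi^{-\ell/2}$.

### 5.2 Assumptions

The first assumption holds for tanh, GELU or SiLU followed by layer normalization.

**Assumption 5.1 (Activation).** $a_0=0$, $a_1<1$ and $\sum_ll^2a_l<\infty$. In particular $1<\chi<\infty$.

**Assumption 5.2 (Corpus).** The $x_i$ are i.i.d. $\mathcal N(0,I/d)$, independent of the documents, and $d^{3/2}\le N\le d^4$.

**Assumption 5.3 (Depth).** $C_0\ln d\le L\le d$, for a sufficiently large $C_0=C_0(\sigma)$.

The upper bounds on accuracy do not use Assumption 5.3. Positive constants $c,C$ depend only on $\sigma$ and may change between lines. The constant $C'$ may also depend on $\gamma,\delta\in(0,1]$, which are fixed. "Whp" means with probability $1-o(1)$ as $d\to\infty$.

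### 5.3 Main Results

Let Assumptions 5.1–5.3 hold. We first determine which adapters exist.

**Theorem 5.4 (Expressive capacity).**

(i) For either readout, whp every $A$ with $\|A\|_F\le2\sqrt d$ satisfies

$$\operatorname{acc}_\gamma(A)\le\delta+\frac{\frac L2\log_2\chi+C'}{\beta}.$$

(ii) For the last-layer readout, if $(1+2\gamma)^2\beta\le\frac L2\log_2\chi-C'$, then whp some $A$ with $\|A-I\|_{\rm op}\le\frac12$ has $\operatorname{acc}_\gamma(A)\ge1-\delta$.

The main theorem determines which adapters can be found.

**Theorem 5.5 (Trainable capacity).** Use the last-layer readout, and let $6\le k\le d/\ln d$.

(i) The output $\hat A\in\mathbb R^{d\times d}$ of any algorithm making at most $d^k$ passes or probes satisfies whp

$$\operatorname{acc}_\gamma(\hat A)\le\delta+\frac{\frac12\log_2(k\ln k)+C'}{\beta}.$$

(ii) If $(1+2\gamma)^2\beta\le\frac12\log_2k-C'$, then Algorithm 1 makes at most $d^k$ non-adaptive passes and outputs $\hat A$ with $\|\hat A-I\|_{\rm op}\le\frac12$ and, whp, $\operatorname{acc}_\gamma(\hat A)\ge1-\delta$.

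Changing the readout closes the gap up to a constant factor.

**Theorem 5.6 (All-layer readout).** Use the all-layer readout. If $\beta\le cL$, then the $L$ gradient steps of Algorithm 2 produce whp an adapter with $\|A_L-I\|_{\rm op}\le\frac12$ and $\operatorname{acc}_1(A_L)=1$.

**Discussion.** The two parts of Theorem 5.5 agree, including the constant $\frac12$, as $k\to\infty$ and then $\gamma,\delta\to0$. In this sense, storing $\beta$ bits per parameter takes $d^{\,4^{(1+o(1))\beta}}$ passes within the range of the theorem. Even $e^d$ passes store only about $\frac12\log_2d$ bits per parameter, although adapters storing $\Theta(L)$ bits exist near the identity. The constant capacity at polynomial budgets is qualitatively consistent with the measurements cited in Sec. 1.

Theorem 5.6 uses the same encoder and the same $d^2$ trainable parameters, and is optimal up to a constant by Theorem 5.4(i). Each step is a sum over queries, so it runs in $L$ federated rounds for any partition of the queries among clients.

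The idea behind Theorem 5.5(i) is as follows. There is a first probe after which many of the inputs $\hat Ax_i$ have been explored. Before that probe is answered, $\hat A$ is already confined to a known set of roughly $k^{d^2/2}$ grid cells, while most of its scores are still essentially fresh. A union bound over these cells limits what they can match.

## 6 Conclusion

For a wide random encoder, frozen depth multiplies what an input adapter can represent. Whether training benefits depends on the readout. With last-layer scores, the capacity per parameter grows only doubly logarithmically in the number of passes. With all-layer scores, one gradient step per layer reaches a constant fraction of the expressive capacity.

## A Algorithms

**Algorithm 1 (Local surrogate search).** Let $\tau=\tau(\gamma,\delta)$ be small, $q=\lfloor k\rfloor-5$ and $R=\tau\sqrt q/2$.

1. For each $i$, make passes at $x_i+\chi^{-L/2}v_m$, where the $v_m$ are the points of Lemma B.7. Let $\Pi_i$ project onto the span of the features of these inputs.
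2. Output the maximizer of $\tilde F(A)=\sum_i\langle g_i,\Pi_i\phi(Ax_i)\rangle$ over the set $\mathcal A$ of Proposition B.6. Each $\tilde F(A)$ is a known linear combination of observed scores.

**Algorithm 2 (Layer-by-layer ascent).** Write $f_j=L^{-1/2}\sum_\ell f_{\ell,j}$, where $f_{\ell,j}$ is the score of document $j$ against layer $\ell$. Let $\eta=\eta(\sigma)$ be small and $A_0=I$. For $\ell=1,\dots,L$, set

$$A_\ell=A_{\ell-1}+\frac{\eta}{\chi^\ell\sqrt N}\sum_{i=1}^N\nabla f_{\ell,i}(A_{\ell-1}x_i)\,x_i^\top.$$

## B Lemmas and Proposition

We measure inputs in correlation lengths by writing $\Phi(v)=\phi(\chi^{-L/2}v)$ and $B=\chi^{L/2}A$. Since $\mathbb EW_\ell=1$, Eq. (2) gives $1-K_\ell(r)\le r^2/2$. Hence $\Phi$ is 1-Lipschitz for either readout. Unless stated otherwise, this appendix uses the last-layer readout.

A ball of radius $R$ in $\mathbb R^p$ has volume at most $(2\pi eR^2/p)^{p/2}$. We also use three standard results (Vershynin 2018, Chapters 7 and 8).

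- *Dudley's bound.* Let $X$ be a continuous process on $\mathbb R^p$ with $\Pr(|X_y-X_{y'}|\ge z)\le2e^{-z^2/(2|y-y'|^2)}$ for a Euclidean seminorm $|\cdot|$. Then $\sup_{|y-y_0|\le r}|X_y-X_{y_0}|\le Cr(\sqrt p+u)$ with probability at least $1-2e^{-u^2}$.
- *Slepian's inequality.* Lowering the covariances of a centered Gaussian vector at fixed variances stochastically increases its maximum.
- *The VC inequality.* On a class of VC dimension $O(d)$, frequencies in $N$ samples are whp uniformly within $C\sqrt{d/N}$ of the probabilities.

### B.1 Preliminaries

**Lemma B.1 (Kernel decay).** For all $\ell\ge0$ and $r,w>0$, we have $\mathbb EW_\ell^2\le C$, $K_\ell(r)\le Cr^{-c}$ and $\Pr(W_\ell\le w)\le Cw^c$.

*Proof.* The variance formula for branching processes gives $\operatorname{Var}W_\ell\le\operatorname{Var}(Z_1)/(\chi^2-\chi)$. By Paley–Zygmund, $\Pr(W_\ell\ge\frac12)\ge c$, so $K_\ell(1)\le t_0$ for a constant $t_0<1$. Put $\theta=\kappa(t_0)/t_0<1$. Then $\kappa(t)\le\theta t$ on $[0,t_0]$.

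For integers $0\le m\le\ell$, we get $K_\ell(\chi^{m/2})=\kappa^{\circ m}(K_{\ell-m}(1))\le\theta^m$. For $m>\ell$, we get $K_\ell(\chi^{m/2})\le\theta^\ell e^{-\chi^{m-\ell}/2}\le C\theta^m$. Monotonicity gives the second claim. The third follows from $\Pr(W_\ell\le w)\le e^{1/2}K_\ell(w^{-1/2})$. ∎

**Lemma B.2 (Query geometry).** Whp the following hold.

(i) $\frac12\le\|x_i\|^2\le2$, and for $i\ne j$, $\|x_i-x_j\|\ge1$ and $|\langle x_i,x_j\rangle|\le C\sqrt{\ln N/d}$.

(ii) $\sum_ix_ix_i^\top\preceq(2N/d)I$.

(iii) If $\alpha\ge d^{-1/5}$ and $|S|\ge\alpha N$, then $\sum_{i\in S}x_ix_i^\top\succeq\frac{\alpha^2|S|}{32d}I$.

*Proof.* Parts (i) and (ii) are standard Gaussian concentration. For a unit vector $v$, the slab $|\langle v,x\rangle|\le\alpha/(4\sqrt d)$ has probability at most $\alpha/4$. By the VC inequality and $N\ge d^{3/2}$, every such slab contains at most $\alpha N/2$ queries. At least half of $S$ lies outside it, which gives (iii). ∎

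From now on we condition on queries with these properties.

### B.2 Upper Bounds on Capacity

Put $Q=\lfloor d^{k+2}\rfloor\le e^{2d}$. For a subspace $V$ of feature space with projection $P_V$, define the *explored set*

$$E(V,\varepsilon)=\{v\in\mathbb R^d:\|P_V\Phi(v)\|\ge\varepsilon\}.$$

The next lemma is the source of the log-log law. Its second step is a continuous analogue of passing to a maximal restriction to obtain a spread family (Alweiss et al. 2021).

**Lemma B.3 (Explored volume).** If $\dim V\le Q$ and $0<\varepsilon\le\frac12$, then

$$\operatorname{vol}E(V,\varepsilon)\le\big(\varepsilon^{-C}k\ln k/d\big)^{d/2}.$$

*Proof.* Projecting $V$ onto the closed span of the features only enlarges $E=E(V,\varepsilon)$, so we may use any feature map with the correct kernel. In Steps 1 and 2 we treat the kernel $e^{-\|v-v'\|^2/2}$, with

$$\Phi(v)=e^{-\|v\|^2/2}\bigoplus_{l\ge0}v^{\otimes l}/\sqrt{l!}.$$

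*Step 1: a coarse cover.* Let $R_0^2=2\ln(2Q/\varepsilon^2)$. Suppose $v_1,\dots,v_m\in E$ are pairwise at least $R_0$ apart. The Gram matrix of their features has norm at most $1+m\varepsilon^2/(2Q)$, so

$$m\varepsilon^2\le\sum_i\|P_V\Phi(v_i)\|^2\le Q+m\varepsilon^2/2.$$

Thus $E$ is covered by at most $2Q/\varepsilon^2\le\varepsilon^{-Cd}$ balls of radius $R_0$.

If $R_0^2>d^{1/4}$, then $R_0^2\le8(k+2)\ln R_0^2+2\ln(2/\varepsilon^2)$. This gives $R_0^2\le C(k\ln k+\ln(1/\varepsilon))$, and the claim follows.

*Step 2: the densest location.* Suppose $R_0^2\le d^{1/4}$ and $\operatorname{vol}E>0$. Put $t=d^{3/4}$ and

$$h(y)=\int_Ee^{-t\|v-y\|^2/2}\,dv.$$

Since $E$ is compact, $h$ attains its maximum. By translation invariance of the kernel, assume it does so at $0$. Each ball of Step 1 meets $E$ in volume at most $e^{tR_0^2/2}h(0)\le e^{d/2}h(0)$. It remains to bound $h(0)$.

Let $v,v'$ be independent with density proportional to $\mathbf 1_E(v)e^{-t\|v\|^2/2}$. By maximality, for every $z\in\mathbb R^d$,

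$$\mathbb Ee^{\langle z,v\rangle}=e^{\|z\|^2/(2t)}\,\frac{h(z/t)}{h(0)}\le e^{\|z\|^2/(2t)}.$$

Apply this twice, with $\lambda=\pm d^{1/4}$ and an independent $\zeta\sim\mathcal N(0,I)$:

$$\mathbb Ee^{\lambda\langle v,v'\rangle}\le\mathbb Ee^{\lambda^2\|v\|^2/(2t)}=\mathbb Ee^{\lambda\langle\zeta,v\rangle/\sqrt t}\le\mathbb Ee^{\lambda^2\|\zeta\|^2/(2t^2)}=(1-1/d)^{-d/2}\le2.$$

Consequently $\mathbb E\langle v,v'\rangle^{2q}\le2(2q)!\,d^{-q/2}$ for all integers $q\ge1$.

Split $\Phi=\Phi^{<q}+\Phi^{\ge q}$ by tensor degree. The remainder of the exponential series gives $|\langle\Phi^{\ge q}(v),\Phi^{\ge q}(v')\rangle|\le|\langle v,v'\rangle|^q/q!$. The operator $\Sigma=\mathbb E\,\Phi^{\ge q}(v)\otimes\Phi^{\ge q}(v)$ therefore has $\|\Sigma\|_{\rm HS}^2\le2(16/d)^{q/2}$. For $q=\lceil C(k+\ln(1/\varepsilon))\rceil$, we obtain

$$\mathbb E\|P_V\Phi^{\ge q}(v)\|^2=\operatorname{tr}(P_V\Sigma)\le\sqrt Q\,\|\Sigma\|_{\rm HS}\le\varepsilon^2/4.$$

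Since $v\in E$, it follows that $\mathbb E\|\Phi^{<q}(v)\|\ge\varepsilon/2$. On the other hand,

$$\|\Phi^{<q}(v)\|^2=\Pr\big(\mathrm{Poisson}(\|v\|^2)<q\big)\le2^qe^{-\|v\|^2/2},$$

which is at most $\varepsilon^2/16$ when $\|v\|^2>Cq$. Hence $\Pr(\|v\|^2\le Cq)\ge\varepsilon/4$. The density of $v$ is at most $1/h(0)$, so $h(0)\le(4/\varepsilon)(Cq/d)^{d/2}$. This proves the claim for the Gaussian kernel.

*Step 3: the deep kernel.* Let $W=W_L$. By Eq. (2), we may take $\Phi=\bigoplus_w\sqrt{\Pr(W=w)}\,\Phi_w$, where $\Phi_w(v)$ is the Gaussian feature map at $\sqrt w\,v$. Let $V_w$ be the image of $V$ in summand $w$. Since $V\subseteq\bigoplus_wV_w$, every $v\in E$ has $\mathbb E_W\|P_{V_W}\Phi_W(v)\|^2\ge\varepsilon^2$.

By Lemma B.1, $\Pr(W<w_0)\le\varepsilon^2/4$ for $w_0=\varepsilon^C$. So for each $v\in E$, with probability at least $\varepsilon^2/2$, both $W\ge w_0$ and $\|P_{V_W}\Phi_W(v)\|\ge\varepsilon/2$. Fubini's theorem and the Gaussian case give

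$$\tfrac{\varepsilon^2}2\operatorname{vol}E\le w_0^{-d/2}\big((\varepsilon/2)^{-C}k\ln k/d\big)^{d/2}.\qquad∎$$

We now pass from inputs to adapters. Let $\Theta(V,\varepsilon,\alpha)$ be the set of $B$ with $Bx_i\in E(V,\varepsilon)$ for at least $\alpha N$ indices. The *$(\varepsilon,\alpha)$-rounding* of $B$ rounds every entry down to a multiple of $\varepsilon\sqrt\alpha/(4\sqrt d)$.

**Lemma B.4 (Explored adapters).** Let $0<\varepsilon\le\frac12$ and $2d^{-1/5}\le\alpha\le\frac12$.

(i) The rounding $B'$ of any $B$ has $\|(B-B')x_i\|\le\varepsilon$ for all but $\alpha N$ indices.

(ii) If $\dim V\le Q$, the members of $\Theta(V,\varepsilon,\alpha)$ have at most $e^{H(\varepsilon,\alpha)}$ distinct roundings, where

$$H(\varepsilon,\alpha)=d^2\Big(\tfrac12\ln(k\ln k)+C\ln\tfrac1{\varepsilon\alpha}\Big).$$

*Proof.* If two matrices in one grid cell differ by $D$, Lemma B.2(ii) gives $\sum_i\|Dx_i\|^2\le N\varepsilon^2\alpha/8$. At most $\alpha N/2$ indices then have $\|Dx_i\|>\varepsilon/2$. This proves (i). It also shows that every cell meeting $\Theta(V,\varepsilon,\alpha)$ lies in $\Theta'=\Theta(V,\varepsilon/2,\alpha/2)$.

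Take $B\in\Theta'$ and let $S=\{i:Bx_i\in E(V,\varepsilon/2)\}$. By Lemma B.2(iii) and Cauchy–Binet, some $d$ queries from $S$ form a matrix $X$ with

$$\det(X)^2\ge\Big(\frac{\alpha^2|S|}{128d}\Big)^d\Big/\binom{|S|}d\ge(c\alpha)^{2d}.$$

The map $B\mapsto BX$ has Jacobian $|\det X|^d$, and there are at most $N^d$ choices of $X$. Therefore

$$\operatorname{vol}\Theta'\le N^d(c\alpha)^{-d^2}\big(\operatorname{vol}E(V,\varepsilon/2)\big)^d.$$

Apply Lemma B.3 and divide by the cell volume $(\varepsilon^2\alpha/(16d))^{d^2/2}$. ∎

Now fix an algorithm with output $\hat B=\chi^{L/2}\hat A$, and append the $N$ probes $\Phi(\hat Bx_i)$. After orthonormalizing and padding, it makes $Q$ orthonormal probes $\psi_1,\dots,\psi_Q$. Let $V_t$ be the span of the first $t$, with projection $P_t$, and put $P_\infty=I$. Let $\mathcal F_t$ be generated by the algorithm's randomness and the first $t$ answers.

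The space $V_{t+1}$ is $\mathcal F_t$-measurable. By Gaussian conditioning and induction on $t$, the following holds.

**(G)** Given $\mathcal F_t$, the processes $\psi\mapsto\langle g_j,(I-P_t)\psi\rangle$, $j\le N$, are i.i.d. centered Gaussian with variance $\|(I-P_t)\psi\|^2$.

The next lemma bounds how far an interval of probes can move the scores. Empty maxima are zero.

**Lemma B.5 (Adaptive fluctuations).** Fix $0\le s<Q$, $s'\in\{s,\dots,Q,\infty\}$, $\varepsilon>0$ and $H\ge\max(d^2,N\ln N)$. Put $\Delta=P_{s'}-P_s$. Let $\mathcal N$ be an $\mathcal F_s$-measurable set of at most $e^H$ matrices. With probability at least $1-3e^{-H}$, for all $B'\in\mathcal N$ and all $B$,

$$\sum_j\ \max_{i:\|\Delta\Phi(B'x_i)\|\le2\varepsilon}|\langle g_j,\Delta\Phi(B'x_i)\rangle|\le C\varepsilon\sqrt{NH},\tag{3}$$

$$\sum_j\ \max_{i:\|(B-B')x_i\|\le\varepsilon}|\langle g_j,\Delta(\Phi(Bx_i)-\Phi(B'x_i))\rangle|\le C\varepsilon\sqrt{NH}.\tag{4}$$

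*Proof.* Condition on $\mathcal F_s$. For fixed feature vectors $w_j$, put $M=\sum_j\langle g_j,\Delta w_j\rangle$ and $U=\sum_j\|\Delta w_j\|^2$. By (G), $M$ is a sum of conditionally centered Gaussian increments whose conditional variances add up to $U$. Hence $\mathbb Ee^{\lambda M-\lambda^2U/2}=1$ for all $\lambda$, and

$$\Pr(M\ge z,\ U\le u)\le e^{-z^2/(2u)}.\tag{5}$$

Fix $B'$, indices $i(j)$ and signs $\varsigma_j\in\{-1,0,1\}$. There are at most $e^H(3N)^N\le e^{3H}$ choices.

For Eq. (3), apply Eq. (5) with $w_j=\varsigma_j\Phi(B'x_{i(j)})$, $u=4\varepsilon^2N$ and $z=\sqrt{8uH}$. The failure probability is at most $e^{-4H}$.

For Eq. (4), consider $X_B=\sum_j\varsigma_j\langle g_j,\Delta\Phi(Bx_{i(j)})\rangle$. Since $\Phi$ is 1-Lipschitz, Eq. (5) verifies Dudley's hypothesis for the seminorm $|D|^2=\sum_j\varsigma_j^2\|Dx_{i(j)}\|^2$ on $\mathbb R^{d^2}$. Thus $|X_B-X_{B'}|\le C\varepsilon\sqrt{NH}$ whenever $|B-B'|\le\varepsilon\sqrt N$, except with probability $2e^{-4H}$.

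Take a union bound. Then let $i(j)$ and $\varsigma_j$ be the maximizing indices and their signs, with $\varsigma_j=0$ for an empty maximum. ∎

**Proof of Theorem 5.5(i).** Put

$$\varepsilon_0=c\gamma\delta,\qquad\varepsilon_m=\varepsilon_0^{2^m},\qquad\alpha_m=\delta/(m+2)^2,\qquad H_0=H(\varepsilon_0,\alpha_0),$$

with $c$ small. It suffices to prove $\operatorname{acc}_\gamma(\hat A)\le3\delta+H_0/(N\ln N)+o(1)$ and rescale $\delta$. We may assume $H_0\le N\ln N$. Since $\alpha_m\ge\alpha_0^{2^m}$, we then have $H(\varepsilon_m,\alpha_m)\le2^mN\ln N$. Let $J$ be the first index with $\varepsilon_J\le\varepsilon_0/Q$. As $J=O(\ln d)$, Lemma B.4 applies for all $m\le J$.

*Step 1: exploration times.* Let $\mathcal N_{m,s}$ be the set of $(\varepsilon_m,\alpha_m)$-roundings of $\Theta(V_{s+1},\varepsilon_m,\alpha_m)$. It is $\mathcal F_s$-measurable. Let $s_m$ be the last $s$ with $\hat B\notin\Theta(V_s,\varepsilon_m,\alpha_m)$. Because of the appended probes,

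$$0\le s_J\le\dots\le s_0<Q.$$

The $(\varepsilon_m,\alpha_m)$-rounding $B_m$ of $\hat B$ lies in $\mathcal N_{m,s_m}$. Call query $i$ *regular* if, for all $m\le J$,

$$\|P_{s_m}\Phi(\hat Bx_i)\|<\varepsilon_m\quad\text{and}\quad\|(\hat B-B_m)x_i\|\le\varepsilon_m.$$

At most $2N\sum_m\alpha_m\le2\delta N$ queries are not regular.

*Step 2: early answers contribute little.* The $s_m$ are not stopping times, so we apply Lemma B.5 to all triples $(m,s,s')$ at once. We use $\mathcal N=\mathcal N_{m,s}$, $H=2^mN\ln N$ and $\varepsilon=\varepsilon_{\max(m-1,0)}$. The total failure probability is $O(JQ^2e^{-d^2})=o(1)$. Write

$$I=P_{s_J}+\sum_{m=1}^J\Delta_m+(I-P_{s_0}),\qquad\Delta_m=P_{s_{m-1}}-P_{s_m}.$$

Whp $\sum_{t\le Q}\langle g_j,\psi_t\rangle^2\le4Q$ for all $j$. For regular $i$, the first term then contributes at most $2\sqrt Q\,\varepsilon_J\le\varepsilon_0$ to each score in absolute value.

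For $m\ge1$ and regular $i$, we have $\|\Delta_m\Phi(B_mx_i)\|\le\varepsilon_{m-1}+\varepsilon_m\le2\varepsilon_{m-1}$. Eqs. (3) and (4) give

$$\sum_j\max_{i\text{ regular}}|\langle g_j,\Delta_m\Phi(\hat Bx_i)\rangle|\le C\varepsilon_{m-1}2^{m/2}Nb.$$

These bounds sum to at most $C\varepsilon_0Nb$. In the last term, Eq. (4) lets us replace $\hat B$ by $B_0$. With $r_{ij}=\langle g_j,(I-P_{s_0})\Phi(B_0x_i)\rangle$, we conclude that

$$\sum_j\max_{i\text{ regular}}|f_j(\hat Ax_i)-r_{ij}|\le C\varepsilon_0Nb.\tag{6}$$

*Step 3: fresh scores rarely match.* By the choice of $\varepsilon_0$, at most $\delta N$ documents contribute $\gamma b/2$ or more to Eq. (6). Let $S$ consist of the regular queries counted by $\operatorname{acc}_\gamma(\hat A)$ whose own documents are not among these. Then $|S|\ge(\operatorname{acc}_\gamma(\hat A)-3\delta)N$, and

$$r_{ii}>r_{ij}\quad\text{for all distinct }i,j\in S.\tag{7}$$

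Fix a value $s$ for $s_0$, condition on $\mathcal F_s$, and fix a matrix in $\mathcal N_{0,s}$ and a set $S$. By (G), the columns of the corresponding array $(r_{ij})_{i,j\in S}$ are i.i.d. The $|S|!$ events obtained from Eq. (7) by permuting columns are disjoint and equally likely. So Eq. (7) has probability at most $1/|S|!$.

There are at most $Qe^{H_0}2^N$ choices. Hence, whp, every choice satisfying Eq. (7) has $\ln|S|!\le H_0+\ln Q+2N$. Since $n!\ge N^ne^{-N}$ and $\ln Q\le N$, this gives $|S|\ln N\le H_0+4N$. ∎

**Proof of Theorem 5.4(i).** By comparing volumes, the matrices with $\|B\|_F\le2\sqrt d\,\chi^{L/2}$ have at most $e^{H_0}$ distinct $(\varepsilon_0,\alpha_0)$-roundings, where now $H_0=d^2(\frac L2\ln\chi+C')$. Again assume $H_0\le N\ln N$. For such a $B$ with rounding $B_0$, call $i$ regular if $\|(B-B_0)x_i\|\le\varepsilon_0$. Eq. (4) with $s=0$ and $s'=\infty$ gives Eq. (6), with $s_0=0$, for all these matrices simultaneously. Step 3 completes the proof. Only the Lipschitz property of $\Phi$ was used, so both readouts are covered. ∎

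### B.3 Lower Bounds on Capacity

Put $F(A)=\sum_if_i(Ax_i)$, $\lambda=1+2\gamma$ and $\rho=\delta\gamma^2/200$. We show that nearly maximizing $F$ over a suitable set also controls the competing documents.

**Proposition B.6 (Near-maximizers retrieve).** Suppose $R\le\chi^{L/2}/2$ and $\lambda^2\beta\le\log_2R-C'$. There is a deterministic set $\mathcal A$ of $\lfloor N^{\lambda^2N}\rfloor$ matrices with $\|A-I\|_{\rm op}\le R\chi^{-L/2}$ such that whp:

(i) $\max_{\mathcal A}F\ge(1-\rho)\lambda bN$;

(ii) every $A\in\mathcal A$ with $F(A)\ge(1-2\rho)\lambda bN$ has $\operatorname{acc}_\gamma(A)\ge1-\delta$.

*Proof.* A matrix with i.i.d. uniform entries in $[-cR/\sqrt d,cR/\sqrt d]$ has operator norm at most $R$ with probability at least $\frac12$. So the operator-norm ball of radius $R$ has volume at least $(cR/\sqrt d)^{d^2}$. It therefore contains at least $(cR/r)^{d^2}$ matrices $D$ at pairwise Frobenius distance at least $r\sqrt d$. By Lemma B.1, choose a constant $r=r(\rho,\sigma)$ with $K_L(\rho r/12)\le\rho/2$. The hypothesis on $\beta$ lets us form $\mathcal A$ from the matrices $I+\chi^{-L/2}D$.

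(i) For distinct $D,D'$, Lemma B.2(iii) shows that fewer than $\rho N/2$ indices have $\|(D-D')x_i\|<\rho r/12$. Thus the variables $F(A)$ have variance $N$ and covariances at most $\rho N$. Slepian's inequality, compared with the equicorrelated case, gives whp

$$\max_{\mathcal A}F\ge(1-o(1))\sqrt{2(1-\rho)N\ln|\mathcal A|}\ge(1-\rho)\lambda bN.$$

(ii) Fix $A\in\mathcal A$, a set $S$, and documents $j(i)\ne i$ for $i\in S$. Put $y_i=f_i(Ax_i)$ for $i\le N$ and $z_i=f_{j(i)}(Ax_i)$ for $i\in S$. Distinct queries have $\|Ax_i-Ax_{i'}\|\ge\frac12$. By Lemma B.1 and Assumption 5.3, all correlations in the vector $(y,z)$ are at most $K_L(\chi^{L/2}/2)\le d^{-5}$. Its covariance therefore has norm $1+o(1)$.

Gaussian concentration gives $\|(y,z)\|\le(1+o(1))(\sqrt{2N}+\sqrt{2u})$ except with probability $e^{-u}$. Take $u=\ln|\mathcal A|+|S|\ln N+2N$. By a union bound, whp all choices satisfy

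$$\|y\|^2+\|z\|^2\le(1+o(1))\,b^2(\lambda^2N+|S|).$$

If $\sum_iy_i\ge(1-2\rho)\lambda bN$, expanding the square yields

$$\sum_i(y_i-\lambda b)^2+\sum_{i\in S}(z_i^2-b^2)\le(4\rho\lambda^2+o(1))\,b^2N.$$

Let $S$ be the set of queries with a competitor scoring at least $(1+\gamma/2)b$, and let $j(i)$ be that competitor. Every query that misses the margin lies in $S$ or has $y_i\le(\lambda-\gamma/2)b$. It thus contributes at least $\gamma^2b^2/4$ to the left side, all of whose terms are nonnegative. The fraction of such queries is at most $16\rho\lambda^2/\gamma^2+o(1)<\delta$. ∎

Taking $R=\chi^{L/2}/2$ proves **Theorem 5.4(ii)**. To obtain an algorithm, we must predict scores on a ball from few passes. The greedy step below follows DeVore, Petrova, and Wojtaszczyk (2013).

**Lemma B.7 (Local sampling).** For $\tau\in(0,1)$ and an integer $q\ge1$, there are at most $2(\sqrt q+1)d^q$ points $v_m$ such that every $\Phi(v)$ with $\|v\|\le\tau\sqrt q$ is within $2\sqrt\tau$ of $\operatorname{span}\{\Phi(v_m)\}$.

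*Proof.* Use the feature map of Lemma B.3, Step 3. Its components of degree at least $q$ have squared norm $\Pr(\mathrm{Poisson}(W\|v\|^2)\ge q)\le\|v\|^2/q\le\tau^2$. For a fixed value of $\|v\|$, the other components lie in a space of dimension $\sum_{l<q}d^l\le d^q$. Rounding $\|v\|$ down to a multiple of $\tau$ shows that all the features are within $2\tau$ of a space of dimension $n\le(\sqrt q+1)d^q$.

Choose $2n$ points of the ball greedily, each with feature farthest from the span of the previous ones. Let $a$ be the largest remaining distance. The Gram determinant of the chosen features is at least $a^{4n}$. Its $n$ largest eigenvalues sum to at most $2n$, and the others sum to at most $2n(2\tau)^2$. By the AM–GM inequality, $a^{4n}\le2^n(8\tau^2)^n$, so $a\le2\sqrt\tau$. ∎

**Proof of Theorem 5.5(ii).** Take $\tau=\rho^2/36$. Algorithm 1 makes at most $2N(\sqrt q+1)d^q\le d^k$ passes. Since $k/7\le q\le d\le\chi^L$, Proposition B.6 applies with $R=\tau\sqrt q/2$.

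For $A\in\mathcal A$, we have $\chi^{L/2}\|Ax_i-x_i\|\le\tau\sqrt q$. By Lemma B.7 and translation invariance, $F(A)-\tilde F(A)$ is centered Gaussian with variance at most $4\tau N$. So whp $\max_{\mathcal A}|F-\tilde F|\le3\sqrt\tau\,\lambda bN=\rho\lambda bN/2$. The maximizer of $\tilde F$ then has $F\ge(1-2\rho)\lambda bN$, and Proposition B.6(ii) applies. ∎

## C All-Layer Readout Analysis

Step $\ell$ of Algorithm 2 raises the correct scores at layer $\ell$ by order $d/\sqrt N$ on average. Later steps are too short to undo this, so the gains of the $L$ layers add.

**Proof of Theorem 5.6.** The fields $f_{\ell,j}$ are independent and stationary, and $A_{\ell-1}$ depends only on earlier layers. Hence the recentered fields $v\mapsto f_{\ell,j}(A_{\ell-1}x_j+\chi^{-\ell/2}v)$ are independent, with kernels $K_\ell$. Their gradients $\xi_{\ell,j}$ at $0$ are i.i.d. $\mathcal N(0,I)$, and

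$$A_\ell-A_{\ell-1}=\eta\chi^{-\ell/2}G_\ell,\qquad G_\ell=N^{-1/2}\sum_j\xi_{\ell,j}x_j^\top.$$

Let $\omega_\ell(y)=\mathbb E[W_\ell e^{-W_\ell y/2}]$. Then $\omega_\ell(0)=1$, $0\le\omega_\ell(y)\le\min(1,1/y)$, and $\omega_\ell$ is $C$-Lipschitz by Lemma B.1. The covariance of a recentered field at $v$ with its gradient at $0$ is $\omega_\ell(\|v\|^2)v$. Therefore, given all the $\xi$'s, the score $f_j(A_Lx_i)$ is Gaussian with variance at most 1 and mean

$$\mu_{ij}=L^{-1/2}\sum_\ell\omega_\ell(\|v_{\ell ij}\|^2)\langle\xi_{\ell,j},v_{\ell ij}\rangle,\qquad v_{\ell ij}=\chi^{\ell/2}(A_Lx_i-A_{\ell-1}x_j).$$

Whp all $N^2$ scores are within $Cb$ of their means. Since $A_L$ is affine in the $\xi$'s, we can write

$$v_{\ell ij}=v'_{\ell ij}+\eta N^{-1/2}\langle x_i,x_j\rangle\,\xi_{\ell,j},\tag{8}$$

where $v'_{\ell ij}$ does not involve $\xi_{\ell,j}$. By Lemma B.2(ii) and Gaussian concentration, whp, for all indices,

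$$\|G_\ell\|_{\rm op}\le5,\qquad d/2\le\|\xi_{\ell,j}\|^2\le2d,\qquad|\langle\xi_{\ell,j},v'_{\ell ij}\rangle|\le Cb\|v'_{\ell ij}\|.\tag{9}$$

In particular, $\|A_\ell-I\|_{\rm op}\le C\eta$ and $\|v_{\ell ij}-v'_{\ell ij}\|=o(1)$.

*Competing documents.* Let $i\ne j$. For small $\eta$, Lemma B.2(i) gives $\|v_{\ell ij}\|\ge\chi^{\ell/2}/2$. By Eqs. (8) and (9),

$$|\langle\xi_{\ell,j},v_{\ell ij}\rangle|\le Cb\|v'_{\ell ij}\|+Cb\sqrt{d/N}\le Cb\|v_{\ell ij}\|.$$

Using $\omega_\ell(y)\le1/y$, we get $|\mu_{ij}|\le Cb\sum_\ell\chi^{-\ell/2}\le Cb$.

*The correct document.* Let $j=i$ and drop these indices. Summing a geometric series gives $\|v_\ell\|,\|v'_\ell\|\le C\eta\le1$. For small $\eta$, this implies $\omega_\ell(\|v_\ell\|^2)\ge\frac12$. Eq. (8) now yields

$$\sqrt L\,\mu_{ii}\ge\frac{\eta Ld}{8\sqrt N}+\sum_\ell\omega_\ell(\|v_\ell\|^2)\langle\xi_\ell,v'_\ell\rangle.$$

By Eqs. (8) and (9) and $N\ge d^{3/2}$,

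$$\big|\|v_\ell\|^2-\|v'_\ell\|^2\big|\le C\big(b/\sqrt N+d/N\big)\le C/\sqrt d.$$

Replacing $v_\ell$ by $v'_\ell$ inside $\omega_\ell$ thus changes the last sum by at most $CLb/\sqrt d\le Cb\sqrt L$.

Condition on the gradients of all other documents. Then $v'_\ell$ depends only on $\xi_m$ for $m>\ell$. The modified sum, read from $\ell=L$ down to $1$, is a martingale with conditionally Gaussian increments. On the event in Eq. (9), their variances add up to at most $L$. As in Eq. (5), the sum is whp at most $Cb\sqrt L$ in absolute value for every $i$. Hence

$$\mu_{ii}\ge\frac{\eta d}8\sqrt{L/N}-Cb\ge\big(c\sqrt{L/\beta}-C\big)\,b.$$

When $\beta/L$ is below a sufficiently small constant, every correct score exceeds every competing score by at least $b$. ∎
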